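# Solving Uncertain Markov Decision Processes with Sublogarithmically Many Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust value iteration solves a discounted Markov decision process with compact convex uncertainty, independent across state-action pairs, in a number of Bellman backups proportional to $L=\log_2(1/\epsilon)$. This paper determines the optimal dependence on $\epsilon$ when a backup also returns its minimizing distributions. Let there be $n$ states and $m$ actions, and let $H=1/(1-\gamma)$. For every fixed $\eta>0$, a randomized algorithm that is always correct needs only $(1+\eta)L/\log_2L+\mathrm{poly}(n,m,H)$ backups in expectation. The leading term does not depend on the size of the model, the discount or the uncertainty sets. If each state-action pair has at most $b$ possible successors, for fixed $b\ge3$, a deterministic algorithm needs $(1+\eta)\frac{b-1}{2}L/\log_2L+\mathrm{poly}(n,m,\log H)$ exact backups. Both leading constants are shown to be optimal as $\epsilon\to0$. The bounds count backups rather than bit operations, and they improve on earlier ones at high accuracy.

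## 1 Introduction

A controller designed for an estimated model should still perform well when the estimate is wrong. [Bagnell et al., 2001] showed that this goal is tractable if the unknown next-state distributions range independently over compact convex sets. The worst disturbance is then a single stationary model, and robust value iteration converges geometrically to the best guaranteed value. Related theories were developed by [Iyengar, 2005] and [Nilim and El Ghaoui, 2005]. The expensive step is the *backup*, which solves one convex program for every state-action pair. Accuracy $\epsilon=2^{-L}$ takes on the order of $HL$ backups, where $H=1/(1-\gamma)$.

One line of work has attacked the factor $H$. [Chen et al., 2025] found fixed points of max-norm contractions with polynomially many queries. [OpenAI, 2026] did so in time polynomial in the dimension, $\log H$ and $L$; see [Fearnley, 2026] for an exposition. [Suilen and Pérez, 2026] used this to solve polytopic uncertain MDPs in polynomial time. For concurrent games, [Asadi et al., 2026b] obtained time polynomial in $\log\log H$. All of these approximation bounds are at least linear in $L$. For polyhedral sets and a fixed discount there are also exact algorithms [Asadi et al., 2026a; Zhong and Ye, 2026], but their bounds rely on a finite description of the sets.

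A second line of work views policy iteration as Newton's method [Puterman and Brumelle, 1979]. Regularity assumptions then give fast local rates [Santos and Rust, 2004]. The closest result to ours is that of [Bokanowski et al., 2009], who prove that policy iteration converges superlinearly on each fixed problem with compact action sets. That result gives no rate, and hence no worst-case improvement over geometric convergence. In one dimension, bounds of the form $\log/\log\log$ are known for Newton's method in fractional optimization [Radzik, 1998].

We give what are, to our knowledge, the first bounds of order $o(L)$ that hold uniformly over compact convex uncertainty sets, and we show that they are sharp. Fix the discount, the number of actions and the number $n\ge3$ of states. As $\epsilon\to0$, the worst-case number of backups needed to solve the problem is

$$
(1+o(1))\frac{L}{\log L}\ \text{ with randomization},\qquad
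\Big(\frac{n-1}{2}+o(1)\Big)\frac{L}{\log L}\ \text{ without it}.
$$

Section 3 gives the algorithms, with non-asymptotic bounds. Section 4 gives the lower bounds. Throughout, $\log$ has base two and $\|\cdot\|$ is the maximum norm.

## 2 Model Uncertainty Sets

There are $n$ states, $m$ actions, rewards $R(i,a)\in[0,1]$ and a discount $\gamma\in(0,1)$. Each pair $(i,a)$ has a nonempty compact convex set $\mathcal P_i^a$ of next-state distributions, called *rows*. A *model* $P$ picks one row $P_i^a$ from each set. The problem has *branching* $b$ if, for each $(i,a)$, all rows of $\mathcal P_i^a$ are supported on a common set of $b$ states. One may always take $b=n$. Policies are stationary and deterministic.

Returns are multiplied by $1-\gamma$, so values lie in $[0,1]$. Omitting this normalization adds $\log H$ to $L$. We assume $\epsilon\le1/4$. Define

$$
\sigma_i^a(x)=\min_{p\in\mathcal P_i^a}p\cdot x,\qquad
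(Tx)(i)=\max_a\big[(1-\gamma)R(i,a)+\gamma\sigma_i^a(x)\big].
$$

Let $T_\pi$ be this operator with the action fixed to $\pi(i)$. Let $T_P$ be the operator with $P_i^a\cdot x$ in place of $\sigma_i^a(x)$. All three are monotone $\gamma$-contractions. The fixed point $v_\pi$ of $T_\pi$ is the worst-case value of $\pi$. The fixed point $v^*$ of $T$ is the optimal robust value [Bagnell et al., 2001]. The fixed point $v^P$ of $T_P$ is the optimal value of the ordinary MDP $P$. By monotonicity, $v_\pi\le v^*\le v^P$.

**Definition 1** *An $\epsilon$-solution is a policy $\pi$ and a model $P$ with $\|v^P-v_\pi\|\le\epsilon$.*

An $\epsilon$-solution supplies an $\epsilon$-optimal policy, an $\epsilon$-accurate value $v^P$, and a nearly worst model.

**Definition 2** *A backup at $x\in\mathbb R^n$ with tolerance $\tau\ge0$ returns a model $P$ with $P_i^a\cdot x\le\sigma_i^a(x)+\tau$ for all $i,a$. It is exact if $\tau=0$. Its residual is $\rho=\|T_Px-x\|$.*

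A backup is one sweep of robust value iteration in which the minimizers are kept. Algorithms know $R$ and $\gamma$, compute with real numbers, and see the uncertainty sets only through backups. They must work whichever admissible model is returned.

The *regret* of a row $p\in\mathcal P_i^a$ is $p\cdot v^*-\sigma_i^a(v^*)\ge0$.

**Lemma 1** *(a) Let a backup at $x$ return $P$, and let $\pi$ attain the maxima in $T_Px$. Then $v_\pi$, $v^*$ and $v^P$ all lie within $H(\rho+\tau)$ of $x$.*

*(b) If every row of a model $P$ has regret at most $s$, then $\|v^P-v^*\|\le Hs$.*

*Proof:* The fixed point of a $\gamma$-contraction $F$ lies within $H\|Fx-x\|$ of any $x$. For (a), both $T_\pi x$ and $Tx$ are within $\tau$ of $T_Px$. For (b), $\|T_Pv^*-v^*\|\le s$. ■

## 3 Solving to High Accuracy

Both algorithms obtain a model from a backup and then solve that model as an ordinary MDP. By Lemma 1, this step is very accurate when the returned rows have small regret. We show that large regret cannot occur often.

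### 3.1 Perturbed Backups

Along a fixed ray from $v^*$, a concave function can bend appreciably at only a few scales. Counting bad scales through a monotone quantity is a standard idea in quantitative differentiation [Cheeger, 2012]. For $\sigma=\sigma_i^a$, put

$$\Delta_i^a(r,\zeta)=2\sigma(v^*+r\zeta)-\sigma(v^*)-\sigma(v^*+2r\zeta).$$

**Lemma 2** *The row returned for $(i,a)$ by a backup at $v^*+r\zeta$ has regret at most $\Delta_i^a(r,\zeta)+2\tau$. Moreover, $\Delta_i^a\ge0$, and for positive radii with $r_{j+1}\le r_j/2$,*

$$\sum_j\Delta_i^a(r_j,\zeta)/r_j\le4\|\zeta\|.$$

*Proof:* The returned row $p$ satisfies

$$p\cdot v^*=2p\cdot(v^*+r\zeta)-p\cdot(v^*+2r\zeta)\le2\sigma(v^*+r\zeta)+2\tau-\sigma(v^*+2r\zeta).$$

This is the first claim. The function $\sigma$ is concave and 1-Lipschitz. Hence $g(r)=(\sigma(v^*+r\zeta)-\sigma(v^*))/r$ is nonincreasing, and $|g|\le\|\zeta\|$. The other claims follow because $\Delta_i^a(r,\zeta)/r=2(g(r)-g(2r))$ and the intervals $[r_j,2r_j]$ have disjoint interiors. ■

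An algorithm cannot stay on one ray, because it does not know $v^*$. However, it can add noise somewhat larger than its error. Its direction from $v^*$ then has roughly the same distribution at every scale, which is enough. Sampling near the current iterate is familiar from nonsmooth optimization [Burke et al., 2005].

**Theorem 1** *Let $K\ge2$ be an integer, and let backups have tolerance $\tau\le\epsilon/(32KH^2)$. Algorithm 1 always returns an $\epsilon$-solution. Its expected number of backups is at most*

$$\frac{\log(8H/\epsilon)}{\log K}+45\,n^2mHK\,\big\lceil H\ln(24nHK^2)\big\rceil .$$

Put $M=\lceil H\ln(24nHK^2)\rceil$. To *repair* a vector $y$ is to repeat the following $M$ times: take a backup $P$ at $y$ and replace $y$ by $T_Py$.

**Algorithm 1** *Perturbed Model Iteration*

1. Set $J=\lfloor\log(8H/\epsilon)/\log K\rfloor$, $r_j=nK^{-j}$ and $y_0=0$.
2. For $j=0,\dots,J-1$:
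   - Draw $\xi_j$ uniformly from $[-1,1]^n$ and take a backup $P$ at $x_j=y_j+r_j\xi_j$.
   - If its residual is at most $5r_j$, set $y_{j+1}=v^P$. Otherwise let $y_{j+1}$ be the result of repairing $y_j$.
3. Repair $y_J$ and take a backup at the result. Return its model and its greedy policy.

*Proof of Theorem 1:* The choice of $J$ gives $K^{-J-1}\le\epsilon/(8H)$ and $H\tau\le K^{-J-1}/4$.

*Correctness.* We claim that $\|y_j-v^*\|\le12HKr_j$ for all $j\le J$. This holds for $j=0$. Suppose it holds for $j$. Since $\gamma^M\le1/(24nHK^2)$, repairing $y_j$ leaves an error of at most

$$\gamma^M\cdot12HKr_j+H\tau\le K^{-j-1}.\tag{1}$$

If instead the residual test passes, Lemma 1(a) gives $\|y_{j+1}-v^*\|\le2H(5r_j+\tau)\le12HKr_{j+1}$. The claim follows.

By (1), the last backup is taken within $K^{-J-1}$ of $v^*$. Its residual is therefore at most $2K^{-J-1}+\tau$. Lemma 1(a) gives $\|v^P-v_\pi\|\le4H(K^{-J-1}+\tau)\le\epsilon$.

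*Cost.* Call $y_j$ *good* if $\|y_j-v^*\|\le K^{-j}$. Call round $j$ a *lapse* if $y_j$ is good and $y_{j+1}$ is not.

If $y_j$ is good, then $\|x_j-v^*\|\le2r_j$. The residual is then at most $4r_j+\tau$, so the test passes. Also, $y_0$ is good, and by (1) a repair makes $y_{j+1}$ good. Hence the number of repairs in step 2 is at most the number of lapses.

Let $Z=[-1-\frac1n,1+\frac1n]^n$, and define the nonrandom sets

$$Z_j=\Big\{\zeta\in Z:\ \Delta_i^a(r_j,\zeta)>\frac{r_j}{2nHK}\ \text{ for some }(i,a)\Big\}.$$

Since $\|\zeta\|\le2$ on $Z$, Lemma 2 shows that each point lies in at most $16n^2mHK$ of these sets. Therefore

$$\sum_j\operatorname{vol}Z_j\le16n^2mHK\operatorname{vol}Z.$$

Put $\zeta_j=(x_j-v^*)/r_j$, and suppose that $y_j$ is good, so that $\zeta_j\in Z$. If $\zeta_j\notin Z_j$, Lemmas 1(b) and 2 give

$$\|y_{j+1}-v^*\|\le\frac{r_j}{2nK}+2H\tau\le K^{-j-1}.$$

Thus a lapse requires $\zeta_j\in Z_j$. Given any history in which $y_j$ is good, $\zeta_j$ is uniform on a translate of $[-1,1]^n$ inside $Z$. So the probability of a lapse in round $j$ is at most

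$$2^{-n}\operatorname{vol}Z_j=(1+1/n)^n\,\frac{\operatorname{vol}Z_j}{\operatorname{vol}Z}.$$

Summing, the expected number of lapses is at most $44n^2mHK$. The expected number of backups is at most $J+M(44n^2mHK+1)+1$, which gives the stated bound. ■

**Corollary 1** *For every fixed $\eta\in(0,1]$, an $\epsilon$-solution can be found with $(1+\eta)L/\log L+\mathrm{poly}(n,m,H)$ backups in expectation.*

*Proof:* Take $K=\lceil L^{1-\eta/3}\rceil$. The first term in Theorem 1 is at most $(1+\eta/2)L/\log L+\log(8H)$. The second is $O((nmH)^3L^{1-\eta/3}\log L)$. This is at most $(\eta/2)L/\log L$ once $L\ge c_\eta(nmH)^{18/\eta}$, for a suitable constant $c_\eta$. For smaller $L$ it is polynomial in $n,m,H$. ■

Each ordinary MDP can be solved in $\mathrm{poly}(n,m,H)$ arithmetic operations [Ye, 2011]. So the expected arithmetic work outside the backups is also only $\mathrm{poly}(n,m,H)\cdot L/\log L$.

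### 3.2 Deterministic Backups

In this subsection backups are exact. Without noise, the iteration becomes strategy iteration for the disturber, in the manner of [Hoffman and Karp, 1966]. We first show that a slow step can be blamed on a single row. Importantly, the second inequality below has no factor $H$ on its right side.

**Lemma 3** *Let $v\ge Tv$, $e=v-v^*$ and $E=\|e\|>0$. Let a backup at $v$ return $P$, and put $u=v^P$ and $\lambda=\|u-v^*\|/E$. Then $u\ge Tu$ and $\lambda\le\gamma$. Moreover, some row $p=P_i^a$, of regret $s$, satisfies*

$$\lambda E\le nHs,\qquad \lambda\max\{p(l),1/H\}\,|e(l)-e(i)|\le2ns\quad\text{for all states }l.\tag{2}$$

*Proof:* Since $T_Pv=Tv\le v$, we have $v^*\le u\le Tv\le v$. Thus $e\ge0$ and $\lambda\le\gamma$. Also $Tu\le T_Pu=u$.

Let $\pi$ be optimal for $P$, and let $Q$ be the matrix with rows $P_i^{\pi(i)}$. Let $s(i)$ be the regret of row $i$ of $Q$. Put $g=v^*-T_\pi v^*\ge0$ and $G=(I-\gamma Q)^{-1}$. Subtracting the Bellman relations gives

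$$u-v^*=G(\gamma s-g),\qquad e\ge\gamma Qe-g.$$

The entry $G(l,i)$ counts discounted visits to $i$ from $l$, so $0\le G(l,i)\le G(i,i)\le H$. Put $U=\gamma\sum_iG(i,i)s(i)$. Since $u\ge v^*$, we obtain $\lambda E\le U$ and $\|Gg\|\le U$.

Choose $i$ with $\gamma G(i,i)s(i)\ge U/n$, and let $p$ be row $i$ of $Q$. The first inequality of (2) follows.

For the second, put $f(l)=\min\{e(l),e(i)\}$ and $h=f-\gamma Qf+g$. Every entry of $\gamma Qf$ is at most $e(i)$, and $\gamma Qf\le\gamma Qe\le e+g$. Hence $h\ge0$, and so

$$G(i,i)h(i)\le(Gh)(i)=e(i)+(Gg)(i)\le E+U.$$

From $h(i)=e(i)+g(i)-\gamma p\cdot f$ we get

$$\gamma p\cdot(e(i)\mathbf 1-f)\le h(i),\qquad \gamma p\cdot(e-f)\le h(i).$$

Both vectors in parentheses are nonnegative, and $|e(l)-e(i)|$ is the $l$th entry of one of them. Thus $\gamma p(l)|e(l)-e(i)|\le h(i)$. Also $|e(l)-e(i)|/H\le E/G(i,i)$. Together these give

$$\max\{p(l),1/H\}\,|e(l)-e(i)|\le\frac{E+U}{\gamma G(i,i)}.$$

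Multiply by $\lambda$ and use $\lambda(E+U)\le2U\le2n\gamma G(i,i)s(i)$. ■

We will separate each blamed row from later ones by a hyperplane. The next lemma limits how often this can happen. It uses spherical caps, as in classical polytope approximation [Dudley, 1974].

**Lemma 4** *Let $q_1,\dots,q_N\in[0,1]^d$, $\theta_j\in[-1,1]^d$ and $\delta_j\in(0,1]$ satisfy $(q_k-q_j)\cdot\theta_j\ge\delta_j$ whenever $j<k$. Then*

$$\sum_{j<N}\delta_j^{(d+1)/2}\le(3d^2)^{(d+1)/2}.$$

*Proof:* Place a Euclidean unit ball at each $q_j$. For $j<N$, take its open cap of height $h=\delta_j/\sqrt d$ in direction $-\theta_j$. This cap misses every later ball, so the caps are disjoint.

The base of the cap has radius at least $\sqrt h$, and so contains a $(d-1)$-dimensional cube of side $2\sqrt{h/d}$. The cone from this cube to the pole of the cap has volume

$$2^{d-1}(h/d)^{(d+1)/2}\ge2^{d-1}(\delta_j/d^2)^{(d+1)/2}.$$

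All caps lie in $[-1,2]^d$, and $3^d/2^{d-1}\le3^{(d+1)/2}$. ■

To keep the dependence on $H$ polylogarithmic, we occasionally call the following result [OpenAI, 2026, Theorem 8], in the form stated by [Suilen and Pérez, 2026, Theorem 10].

> Suppose $f:[-1,1]^n\to[-1,1]^n$ contracts the maximum norm by a factor $1-2^{-h}$. Given an oracle that evaluates $f$ at dyadic points to any requested precision, a deterministic algorithm finds a point within $2^{-k}$ of the fixed point, using time and oracle calls polynomial in $n+h+k$.

**Lemma 5** *Given $u$, one can find $v\ge Tv$ with $\|v-v^*\|\le\|u-v^*\|/(4nH^2)$ using at most $A=\mathrm{poly}(n,\log 2H)$ backups.*

*Proof:* Compute $\rho=\|Tu-u\|\le2\|u-v^*\|$. If $\rho=0$, return $u$. Otherwise $f(z)=(T(u+H\rho z)-u)/(H\rho)$ is a $\gamma$-contraction of $[-1,1]^n$ into itself, with fixed point $(v^*-u)/(H\rho)$.

Apply the quoted result with $h=\lceil\log H\rceil$ and $k=\lceil\log(24nH^4)\rceil$. This gives $x$ with $\|x-v^*\|\le\delta$, where $\delta=2^{-k}H\rho$. Put $v=x+2H\delta\mathbf 1$. Then $Tv\le x+(2\delta+2\gamma H\delta)\mathbf 1=v$, and $\|v-v^*\|\le3H\delta\le\|u-v^*\|/(4nH^2)$. ■

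We call this operation a *boost*.

**Theorem 2** *Let the problem have branching $b$, where $3\le b\le n$. With exact backups, the iterates of Algorithm 2 satisfy, for all $t\ge1$,*

$$\|v_t-v^*\|\le(B/t)^{2t/(b-1)},\qquad B=nmD\,(\log 2H)^b\,(200nb^2)^{(b-1)/2}.$$

*The bound also holds without boosts, with $D=1+\lceil H\ln(4nH^2)\rceil$.*

**Algorithm 2** *Model Iteration, with an integer parameter $D\ge1$*

1. Set $v_0=\mathbf 1$.
2. For $j=0,1,\dots$, take a backup $P$ at $v_j$ and set $u_{j+1}=v^P$. If $D$ divides $j+1$, let $v_{j+1}$ be the boost of $u_{j+1}$. Otherwise set $v_{j+1}=u_{j+1}$.

*Proof of Theorem 2:* Every iterate satisfies $v_j\ge Tv_j$. Write

$$e_j=v_j-v^*\ge0,\qquad E_j=\|e_j\|,\qquad \lambda_j=\|u_{j+1}-v^*\|/E_j,\qquad \kappa=(b-1)/2.$$

We may assume $E_t>0$, so that $\lambda_j>0$ for $j<t$. Since $E_t\le\prod_{j<t}\lambda_j$, the arithmetic-geometric mean inequality reduces the theorem to

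$$\sum_{j<t}\lambda_j^\kappa\le B.\tag{3}$$

Both versions of the algorithm satisfy

$$E_k\le\lambda_jE_j/(4nH^2)\qquad\text{for }k\ge j+D.\tag{4}$$

*Grouping the steps.* At step $j$, Lemma 3 supplies a pair $(i,a)$ and a row $p_j$ of regret $s_j>0$. Let $S$ be a fixed set of $b$ states supporting $\mathcal P_i^a$. For $l\in S$, let $c(l)$ be the least power of two that is at least $\max\{p_j(l),1/H\}$. Sorting probabilities by order of magnitude is borrowed from work on stochastic games [Frederiksen and Miltersen, 2013].

Group the steps by $(i,a,c,\,j\bmod D)$. There are at most $nmD(\log2H)^b$ groups. Fix one.

Let $l_0\in S$ maximize $c$, and define the seminorm

$$|x|_c=\max_{l\in S}c(l)\,|x(l)-x(l_0)|.$$

Put $w=|v^*|_c$ and $W_j=|e_j|_c$. We record three estimates:

$$\lambda_jW_j\le8ns_j,\qquad \max\{W_j,s_j\}\le E_j,\qquad s_j\le2Hw.\tag{5}$$

The first follows from (2), the triangle inequality through $e_j(i)$, and $c(l)\le c(l_0)$. The second uses $0\le e_j\le E_j$, $c\le1$ and $p_j\cdot v^*\le\sigma_i^a(v_j)\le\sigma_i^a(v^*)+E_j$. The third holds because $v^*$ varies by at most $2Hw$ on $S$. In particular $w>0$. Let $l_1\ne l_0$ attain the maximum defining $w$.

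For $j<k$ in the group, (2) and (4) give $E_k\le s_j/(4H)$. By (5),

$$s_k\le s_j/2,\qquad W_k\le w/2.\tag{6}$$

*Removing two dimensions.* Let $j$ be any step of the group except the first. On $S$, write

$$e_j=\alpha\mathbf 1+\beta v^*+z_j,\qquad z_j(l_0)=z_j(l_1)=0.$$

Then $|\beta|\le W_j/w\le1/2$ and $|z_j|_c\le2W_j$. The row $p_j$ minimizes against $v_j$, which equals $\alpha\mathbf 1+(1+\beta)v^*+z_j$ on $S$. So for every later $k$ in the group, (6) gives

$$(p_k-p_j)\cdot z_j\ge(1+\beta)(s_j-s_k)\ge s_j/4.$$

On the $d=b-2$ coordinates $l\in S\setminus\{l_0,l_1\}$, define

$$q_j(l)=\frac{p_j(l)}{c(l)},\qquad\theta_j(l)=\frac{\lambda_jc(l)z_j(l)}{16ns_j}.$$

Then $q_j\in[0,1]^d$, and $\theta_j\in[-1,1]^d$ by (5). Moreover, $(q_k-q_j)\cdot\theta_j\ge\lambda_j/(64n)$.

Lemma 4 now covers every step of the group except the first and the last. Hence the group contributes at most $2+(192nd^2)^\kappa\le(200nb^2)^\kappa$ to (3). Summing over the groups proves (3). ■

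**Corollary 2** *For fixed $b\ge3$ and $\eta\in(0,1]$, an $\epsilon$-solution of a problem with branching $b$ can be found deterministically with*

$$(1+\eta)\frac{b-1}{2}\cdot\frac{L}{\log L}+\mathrm{poly}(n,m,\log2H)$$

*exact backups.*

*Proof:* Take $D=\lceil4A/\eta\rceil$, so that $B$ is polynomial in $n,m,\log2H$. Running $t$ steps and one final backup costs at most $(1+\eta/4)t+1$ backups. By Lemma 1(a), the final backup gives an $\epsilon$-solution if $E_t\le\epsilon/(4H)$. By Theorem 2, it suffices that

$$t\log(t/B)\ge\kappa(L+\log4H).$$

Take $t=\lceil(1+\eta/2)\kappa L/\log L\rceil$. Once $L$ exceeds a fixed polynomial in $B$, we have $\log(t/B)\ge(1-\eta/10)\log L$ and $\log4H\le\eta L/10$. The condition then holds, and the cost is at most $(1+\eta)\kappa L/\log L+3$. For smaller $L$, solve to the accuracy given by that threshold. ■

The degree of the polynomial grows with $b$. For every $b$, however, each block of $D$ steps divides the error by at least four. The boosted algorithm therefore keeps a backup bound polynomial in $n$, $\log H$ and $L$.

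## 4 Hard Uncertainty Sets

We now show that neither leading constant can be improved. Backups are exact and the uncertainty sets are polytopes. The bounds hold for each of two tasks, both of which an $\epsilon$-solution settles:

- estimating $v^*$ within $\epsilon$, with one action;
- finding an $\epsilon$-optimal policy, with two actions.

Adding absorbing states and duplicate actions extends them to larger problems.

Take states $1,\dots,d$ with reward $1/2$, and absorbing states $\bot,\top$ with rewards $0,1$. For $q\in[0,1]^d$ and $|\beta|\le1/4$, the row $(q,\beta)$ moves to state $l$ with probability $q_l/(2d)$. It divides the remaining mass so that $p(\top)-p(\bot)=2\beta$. Write $\langle q,y\rangle=q\cdot y/(2d)$.

At each state $1,\dots,d$, the uncertainty set contains the *roof*, which consists of all rows $(q,1/4)$. A backup with $x(\top)\le x(\bot)$ can be answered from the roof and reveals nothing. Any other query can be shifted and positively scaled to the form $(y,-\frac12,\frac12)$ with $y\in\mathbb R^d$. The row $(q,\beta)$ then has *price* $p\cdot x=\langle q,y\rangle+\beta$.

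A *piece* is a triple $(q,z,c)$ with $q\in[0,1]^d$, $z\in\mathbb R^d$, $\|z\|\le\gamma/12$ and $0\le c\le1/8$. At state $i$ it contributes the row with $\beta=z_i/\gamma-\langle q,z\rangle+c$. This row satisfies $|\beta|\le1/4$, and its price is

$$z_i/\gamma+\langle q,y-z\rangle+c.\tag{7}$$

Replacing $z$ by $z'$ changes (7) by at most $2\|z-z'\|/\gamma$.

A finite list of pieces defines a one-action problem $\mathcal M_0$. Its set at state $i$ is the convex hull of the roof and the contributed rows. Suppose the last piece is $(q^\circ,z^\circ,0)$, and let $0<\bar c\le1/8$. Obtain $\mathcal M_1$ by raising the price of that piece by $\bar c$ at state 1 only.

For the value task, the *twins* are $\mathcal M_0$ and $\mathcal M_1$. For the policy task, they are the two problems whose two actions carry the sets of $\mathcal M_0$ and $\mathcal M_1$, in either order. A valid answer for $\mathcal M_0$ that uses only the roof and the earlier pieces is also valid for $\mathcal M_1$. Such answers do not distinguish the twins.

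**Lemma 6** *Suppose that at $y=z^\circ$ every piece but the last has price at least $z_i^\circ/\gamma+\bar c$ at every state $i$. If $\epsilon<\gamma\bar c/2$, no output is correct for both twins.*

*Proof:* The roof obeys the same price bound, since $\frac14-\frac1{24}=\frac1{12}+\frac18$. After subtracting $1/2$ from all values, the Bellman operator at state $i$ is $\gamma$ times the least price.

In $\mathcal M_0$ this operator fixes $z^\circ$. In $\mathcal M_1$ it raises the first coordinate of $z^\circ$ by $\gamma\bar c$ and leaves the others unchanged. By monotonicity, the two values at state 1 differ by at least $\gamma\bar c$.

In the two-action problems, a policy has the value of $\mathcal M_0$ or of $\mathcal M_1$, according to its action at state 1. It therefore loses at least $\gamma\bar c$ in one twin. ■

### 4.1 Randomized Algorithms

**Theorem 3** *Let $N=\lfloor\log(\gamma/\epsilon)\rfloor-6\ge1$. On three-state problems, either task requires at least*

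$$\frac{N}{\log(N/\gamma)+18}$$

*backups. This bounds the worst-case expected cost of algorithms that are always correct, and the worst-case cost of algorithms that are correct with probability $2/3$.*

*Proof:* Take $d=1$ and $z=\frac{\gamma}{64}\sum_{k=1}^N\omega_k2^{-k}$, where the $\omega_k$ are independent uniform bits. Let $z_k$ be the same expression truncated after $k$ terms. For each level $k=0,\dots,N-1$, include the two pieces

$$\Big(\frac12\pm\frac{N-k}{2N},\ z_k,\ c_k\Big),\qquad c_k=2^{-k}/16.$$

The last piece is $(\frac12,z,0)$. Replacing $z_k$ by $z$ changes a price by at most $c_k/2$. Hence Lemma 6 applies with $\bar c=2^{-N}/16$. Backups return a cheapest piece or roof vertex, with ties broken in a fixed order.

Measure prices relative to the last piece. One level-$k$ piece has price at most

$$-(N-k)\frac{|y-z|}{4N}+\frac{3c_k}{2},$$

while every deeper piece has price at least $-(N-k-1)|y-z|/(4N)$. Suppose $|y-z_k|\ge(N+1)2^{-k}$. Then $|y-z|\ge N2^{-k}$, so this level-$k$ piece is strictly cheaper than all deeper ones. In that case the answer depends only on $y$ and the first $k$ bits, and is the same for both twins.

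Fix the algorithm's coins and set $k_0=0$. At the next query $y$, let $k_{j+1}$ be the least $k\in[k_j,N)$ with $|y-z_k|\ge(N+1)2^{-k}$, or $N$ if there is none. Queries with $x(\top)\le x(\bot)$ leave $k_j$ unchanged, as does termination.

Each $k_j$ is a stopping time for the bits. While $k_j<N$, the first $k_j$ bits determine the next query, and the remaining bits are still uniform.

For $k=k_j+s<N$, the point $z_k$ is conditionally uniform on $2^s$ points spaced $\gamma2^{-k}/64$ apart. At most $320N/\gamma$ of them lie within $(N+1)2^{-k}$ of $y$. With $s_0=\lceil\log(320N/\gamma)\rceil$, this gives

$$\Pr[k_{j+1}-k_j>s\mid\text{past}]\le2^{s_0-s}.$$

Thus the excess $(k_{j+1}-k_j-s_0)^+$ has conditional mean at most 2.

An algorithm that is always correct cannot stop while $k_j<N$, by Lemma 6. Its expected number of backups is therefore at least $N/(s_0+2)$.

Now suppose an algorithm makes at most $t\le N/(s_0+8)$ backups. By Markov's inequality, $k_t<N$ with probability at least $3/4$. On a uniformly chosen twin, the algorithm therefore errs with probability at least $3/8$. Finally, $s_0+8\le\log(N/\gamma)+18$. ■

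For fixed $\gamma$ this bound is $(1-o(1))L/\log L$, which matches Corollary 1.

### 4.2 Deterministic Algorithms

Against a deterministic method we may build the sets as the queries arrive, following the resisting-oracle technique of [Nemirovski and Yudin, 1983]. Each answer then uses up only a small cap of the available rows.

**Theorem 4** *Let $b\ge3$. If a deterministic algorithm performs either task on all $b$-state problems with at most $t\ge1$ backups, then*

$$\epsilon\ge\frac{\gamma}{12}\Big(\frac{\gamma}{256\,b}\,t^{-2/(b-1)}\Big)^t.$$

*Proof:* We may assume that the algorithm makes exactly $t$ backups. Put $d=b-2$ and

$$\delta=\tfrac18t^{-2/(d+1)},\qquad r_1=\frac\gamma{24},\qquad c_j=\frac{r_j\delta}{4d},\qquad r_{j+1}=\frac{\gamma c_j}8.$$

Start with $C_0=[0,1]^d$ and $z_0=0$. Let $y_j$ be the $j$th normalized query, taking $y_j=0$ if $x(\top)\le x(\bot)$. Put $u=(y_j-z_{j-1})/r_j$, and let $q_j$ be a point of $C_{j-1}$ farthest from $u$ in Euclidean distance. Set

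$$z_j=z_{j-1}+r_jq_j,\qquad C_j=\{q\in C_{j-1}:(q-q_j)\cdot(u-q_j)\ge\delta\}.$$

Add the piece $(q_j,z_j,c_j)$. Answer the query with minimizing rows among the roof and the pieces added so far.

*The sets $C_j$ are nonempty.* Suppose $\operatorname{vol}C_{j-1}\ge1/2$. Then $C_{j-1}$ has width at least $1/2$ along the first axis, so $\|u-q_j\|_2\ge1/4$. Since $q_j$ is farthest from $u$,

$$(q-q_j)\cdot(u-q_j)\ge\tfrac12\|q-q_j\|_2^2\qquad\text{for all }q\in C_{j-1}.$$

The removed set therefore lies within distance $\sqrt{2\delta}$ of $q_j$, and in a slab of thickness at most $4\delta$. Its volume is at most $4\delta(2\sqrt{2\delta})^{d-1}=1/(2t)$. By induction, $\operatorname{vol}C_t\ge1/2$. Choose $q^\circ\in C_t$ and add the last piece $(q^\circ,z_t,0)$.

*The answers remain valid.* The radii decrease by a factor of at least two. Hence $\|z_j\|\le\gamma/12$, and for $k\ge j$,

$$\|z_k-z_j\|\le2r_{j+1}=\gamma c_j/4.$$

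So exchanging $z_k$ and $z_j$ changes a price by at most $c_j/2$. Every piece after the $j$th has its vector $q$ in $C_j$. Since $y_j-z_j=r_j(u-q_j)$,

$$\langle q-q_j,\,y_j-z_j\rangle\ge\frac{r_j\delta}{2d}=2c_j.$$

By (7), the price of such a piece at $y_j$ exceeds that of piece $j$ by at least $2c_j-c_j/2-c_j>0$. All answers are therefore valid for both twins.

*The twins differ.* At $y=z^\circ=z_t$, piece $j$ has price at least $z_i^\circ/\gamma+c_j/2$ at state $i$. Lemma 6 applies with $\bar c=c_t/2$. A correct algorithm must have

$$\epsilon\ge\frac{\gamma c_t}{4}=2r_{t+1}=\frac\gamma{12}\Big(\frac{\gamma\delta}{32d}\Big)^t.$$

Substituting $\delta$ and using $d\le b$ proves the theorem. ■

For fixed $b$ and $\gamma$, taking logarithms gives $t\ge(\frac{b-1}{2}-o(1))L/\log L$. This matches Corollary 2.

## 5 Conclusions and Further Work

The geometric rate of robust value iteration can be beaten uniformly over compact convex uncertainty sets that are independent across state-action pairs. No smoothness or finite description of the sets is needed. At high accuracy the optimal number of backups is asymptotic to $L/\log L$, and deterministic methods pay exactly a further factor $(b-1)/2$.

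Our guarantees improve on earlier ones only when $L$ is large relative to the model, and the additive terms are unlikely to be tight. In particular, we do not know whether the randomized bound can be obtained with an additive term polynomial in $\log H$. The deterministic lower bound assumes that a backup queries every row at the same vector, so asynchronous methods may have a different constant. Uncertainty that couples the actions at a state also requires a new argument.

## References

[Asadi et al., 2026a] A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, and C. Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. In *COLT*, 2026.

[Asadi et al., 2026b] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

[Bagnell et al., 2001] J. A. Bagnell, A. Y. Ng, and J. G. Schneider. Solving uncertain Markov decision processes. Technical report, Carnegie Mellon University, 2001.

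[Bokanowski et al., 2009] O. Bokanowski, S. Maroso, and H. Zidani. Some convergence results for Howard's algorithm. *SIAM Journal on Numerical Analysis*, 47, 2009.

[Burke et al., 2005] J. V. Burke, A. S. Lewis, and M. L. Overton. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM Journal on Optimization*, 15, 2005.

[Cheeger, 2012] J. Cheeger. Quantitative differentiation: a general formulation. *Communications on Pure and Applied Mathematics*, 65, 2012.

[Chen et al., 2025] X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *Journal of the ACM*, 2025.

[Dudley, 1974] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[Fearnley, 2026] J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

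[Frederiksen and Miltersen, 2013] S. K. S. Frederiksen and P. B. Miltersen. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. In *ISAAC*, 2013.

[Hoffman and Karp, 1966] A. J. Hoffman and R. M. Karp. On nonterminating stochastic games. *Management Science*, 12, 1966.

[Iyengar, 2005] G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30, 2005.

[Nemirovski and Yudin, 1983] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Nilim and El Ghaoui, 2005] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53, 2005.

[OpenAI, 2026] OpenAI. Strongly polynomial linear programming. Preprint, 2026.

[Puterman and Brumelle, 1979] M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 4, 1979.

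[Radzik, 1998] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*. Kluwer, 1998.

[Santos and Rust, 2004] M. S. Santos and J. Rust. Convergence properties of policy iteration. *SIAM Journal on Control and Optimization*, 42, 2004.

[Suilen and Pérez, 2026] M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

[Ye, 2011] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36, 2011.

[Zhong and Ye, 2026] H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.
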